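\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Stein's Method for Long Lines of Single Server Queues\\ in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-12mm}

\begin{abstract}
We consider identical single server queues in series at load $\rho$, with a nonconstant service time all of whose moments are finite. When the arrival process is an ergodic fixed point of the queue, we show that the rescaled waiting time is within $O((1-\rho)^{1-\kappa})$ of an exponential distribution as $\rho\to1$, for every $\kappa>0$, in the Wasserstein and Kolmogorov metrics. The exponent $1$ cannot be improved in general. For renewal arrivals of finite variance, the same bound holds at a station chosen uniformly from the first $N$, with an additional term $O((1-\rho)^{-\kappa}N^{-2/3})$.
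\end{abstract}

\noindent{\bf AMS 2010 Subject Classification:} Primary 60K25; Secondary 60K35; 60F05; 90B22

\section{Introduction}

Kingman \cite{kingman} showed that the stationary waiting time of a single server queue is approximately exponential in heavy traffic. Gaunt and Walton \cite{gw} quantified this by Stein's method. They obtained a Wasserstein bound of the optimal order $1-\rho$ for the M/G/1 queue, and a bound in terms of ladder heights for renewal arrivals. One of their proofs writes the waiting time as a geometric convolution, and the other compares generators.

Inside a network, a queue is fed by the departures of other queues, and these are rarely renewal. Steady-state limit theorems are available when the number of stations is fixed \cite{gz,bdm}. Error bounds are harder: Braverman and Scully \cite{bs} point out that the Stein factors needed for their analysis of the tandem queue are not known. Here we consider a line of identical stations whose length is unrestricted. The arrivals at a typical station have then been shaped by arbitrarily many earlier queues.

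The equilibrium of such a line is a \emph{fixed point}: a stationary ergodic sequence of inter-arrival times with the same law as the inter-departure times it produces. For exponential service this is the Poisson process \cite{burke}. For nonconstant service times $S$ with $\int_0^\infty\P(S>u)^{1/2}\dd u<\infty$, Mairesse and Prabhakar \cite{mp} proved that fixed points exist for a set of loads accumulating at $1$. Prabhakar \cite{prab} proved that they attract the other ergodic inputs of the same rate. These proofs do not identify the fixed point, which is explicit only for special service laws. Decomposition heuristics \cite{whitt} suggest that far down the line one should use Kingman's approximation with equal arrival and service variability. The first-order behaviour of the \emph{mean} delay agrees with this, by Baccelli, Borovkov and Mairesse \cite{bbm} and Martin \cite{martin}. Brownian approximations of the total passage time through many stations are given in \cite{glynn,bm,baik,mz}. We have not found an approximation for the \emph{distribution} of the waiting time at a general fixed point in the literature.

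Customers are indexed by $n\in\mathbb Z$ and stations by $k\ge1$. The service times $S_k(n)$ are IID copies of $S\geq0$, and we assume throughout that
\begin{equation}\label{ass}
\E S=1,\qquad \sigma^2=\mathrm{Var}(S)>0,\qquad \E S^p<\infty\quad\text{for all }p>0.
\end{equation}
The arrival times $D_0(n)$ have stationary ergodic increments of mean $1/\rho>1$ and are independent of the service times. Service is first come, first served, so the stationary departure times are
\[
D_k(n)=\sup_{m\le n}\{D_{k-1}(m)+S_k(m)+\dots+S_k(n)\}.
\]
The waiting time at station $k$ and its rescaling are
\[
W_k=D_k(0)-D_{k-1}(0)-S_k(0),\qquad \widetilde W_k=\frac{1-\rho}{\sigma^2}W_k .
\]
Let $Z\sim\mathrm{Exp}(1)$. For laws on $[0,\infty)$ with distribution functions $F_1,F_2$, the Wasserstein and Kolmogorov distances are $d_{\mathrm W}=\int|F_1-F_2|$ and $d_{\mathrm K}=\sup|F_1-F_2|$. We write $d=d_{\mathrm W}+d_{\mathrm K}$.

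\begin{theorem}\label{thm1}
Assume \eqref{ass} and let $\kappa>0$. There are $C<\infty$ and $\rho_0<1$, depending only on $\kappa$ and the law of $S$, such that every fixed point of load $\rho\in[\rho_0,1)$ satisfies
\[
d(\LL(\widetilde W_1),\LL(Z))\le C(1-\rho)^{1-\kappa}.
\]
\end{theorem}

For exponential service, $\P(W_1=0)=1-\rho$ and $\E\widetilde W_1=\rho$, so both distances are at least $1-\rho$. The exponent is therefore optimal in general. In the language of last passage percolation, the sojourn time at a fixed point is an increment of the stationary cocycles of \cite{grs}, and Theorem \ref{thm1} describes its law near the axis.

The next theorem concerns finite lines and does not require a fixed point to exist.

\begin{theorem}\label{thm2}
Assume \eqref{ass}, let $\kappa>0$, and let the inter-arrival times at the first station be IID with variance at most $v$. There are $C<\infty$ and $\rho_0<1$, depending only on $\kappa$, $v$ and the law of $S$, such that for all $\rho\in[\rho_0,1)$ and $N\ge1$,
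\begin{align}
d\Big(\frac1N\sum_{k=1}^N\LL(\widetilde W_k),\LL(Z)\Big)&\le C(1-\rho)^{-\kappa}\big(1-\rho+N^{-2/3}\big),\label{t2a}\\
\frac1N\sum_{k=1}^Nd(\LL(\widetilde W_k),\LL(Z))&\le C(1-\rho)^{-\kappa}\big((1-\rho)^{2/3}+N^{-2/3}\big).\label{t2b}
\end{align}
\end{theorem}

Bound \eqref{t2a} concerns a uniformly chosen station. Bound \eqref{t2b} shows that most individual stations are also close to exponential once the right-hand side is small. We do not prove a bound at every individual station, nor do we remove the loss $\kappa$.

Neither proof in \cite{gw} applies here, since the arrivals are not renewal and the state is infinite dimensional. We use the semigroup form of generator comparison, replacing stations one at a time by Brownian queues. Each replacement makes an error of about $1-\rho$. The difficulty is to show that its effect $j$ stations downstream is small enough to be summed over $j$. We subtract from the test function multiples of the sojourn time and of the inter-departure time, whose means are already known accurately. For the corrected test function we prove a Stein factor of about $1/j$ (Proposition \ref{stein}). The proof represents the sojourn time after $j$ Brownian stations as that of the last of four customers at a nearly exponential server.

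Several ingredients are borrowed. Strong approximation of the lines is used as in \cite{glynn,bm}, comparison with stationary inputs as in \cite{bbs}, and the straightness argument for optimal paths goes back to Newman \cite{newman}. The invariance of passage times under the RSK correspondence is central to \cite{dov}. Subtracting conserved quantities from a local observable is the idea behind the Boltzmann--Gibbs principle; see \cite{gj}.

Section \ref{sec2} collects facts about queues in series and estimates the mean delays. Section \ref{sec3} proves the Stein factor bound. Section \ref{sec4} uses it to bound the error in distribution over a block of stations by the error in the mean. The two theorems follow in Section \ref{sec5}.

\section{Properties of queues in series}\label{sec2}

\subsection{Scaling and notation}

Put $\eps=1/\rho-1$, fix $\kappa\in(0,1/20)$ and let $R=\eps^{-\kappa}$. Constants $C$ may depend on $\kappa$, $v$ and the law of $S$, and $\eps$ is always sufficiently small in terms of these. We write $A\preceq B$ if $A\le CR^cB$ for an \emph{absolute} constant $c$. As $\kappa$ is arbitrary, it suffices to prove the theorems with $\preceq$ in place of the factor $C(1-\rho)^{-\kappa}$.

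A quantity is \emph{negligible} if it is $O(\eps^D)$ for every $D$, and an event is negligible if its probability is. By Cauchy--Schwarz, such an event contributes negligibly to the mean of a variable whose second moment is at most $\eps^{-C}$.

Let $M=\lceil\sigma^2/\eps^2\rceil$ and $a=1/(\eps M)$, so that $a^2\sigma^2M=1+O(\eps^2)$. For $x\in\mathbb R$ set
\[
h_k(x)=a\big(D_k(\lfloor Mx\rfloor)-\lfloor Mx\rfloor\big),\qquad T_k(x)=h_k(x)-h_{k-1}(x).
\]
Thus $T_k(x)$ is a rescaled sojourn time, whose law $\LL(T_k)$ does not depend on $x$. When the sojourn times are integrable, $\E[h_k(x+1)-h_k(x)]=1$. Moreover,
\begin{equation}\label{rec}
h_k(x)=\sup_{y\le x}\{h_{k-1}(y)+w_k(y,x)\},\qquad w_k(y,x)=a+a\sum_{n=\lfloor My\rfloor}^{\lfloor Mx\rfloor}(S_k(n)-1).
\end{equation}

We call station $k$ a \emph{line}, with \emph{real} weight $w_k$. Its \emph{Brownian} weight is $b_k(y,x)=B_k(x)-B_k(y)$, where the $B_k$ are independent two-sided standard Brownian motions. A \emph{hybrid} is a choice of one of the two weights for each line. A path through $k$ consecutive lines is a sequence $x_0\le\dots\le x_k$. Its length is $t=x_k-x_0$, and its weight is the sum of the weights of its segments $(x_{i-1},x_i)$ on the successive lines. We write $L$ for the supremum of the weights of paths with given lines and endpoints. Iterating \eqref{rec}, the \emph{output} at $x$ is the supremum over starting points $y$ of the \emph{input} at $y$ plus $L$.

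\subsection{Brownian queues}

We use four known facts.

\smallskip\noindent\textbf{(B1)} If the input to Brownian lines is an independent Brownian motion with drift $\theta>0$, then the output of each line has increments with the same law, and each sojourn time is exponential with rate $\theta$ \cite{oy}. Averaging over the input and using Jensen's inequality, for $k$ Brownian lines and a fixed right endpoint,
\begin{equation}\label{flat}
\E\sup_{t\ge0}\{L-\theta t\}\le k/\theta,
\end{equation}
and the $p$th moment of this supremum is at most $C_p(k/\theta)^p$.

\smallskip\noindent\textbf{(B2)} Given $n$ lines on an interval of length $s$, let $\lambda^i_1+\dots+\lambda^i_\ell$ be the greatest total weight of $\ell$ non-intersecting paths that cross the interval within lines $1,\dots,i$. For Brownian lines, $(\lambda^i_\ell)_{\ell\le i\le n}$ has the law of the decreasingly ordered eigenvalues of the leading minors of a GUE matrix with entries of variance $s$ \cite[Theorem 1]{bh}. Its density on interlacing arrays is proportional to $\prod_{\ell<m}(\lambda^n_\ell-\lambda^n_m)\prod_\ell\ee^{-(\lambda^n_\ell)^2/2s}$ \cite{bar}.

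\smallskip\noindent\textbf{(B3)} By (B2), the small deviation bounds of \cite{lr} and Gaussian concentration, $k$ Brownian lines satisfy
\[
\P\big(|L-2\sqrt{kt}|>u\sqrt t\,k^{-1/6}\big)\le C\ee^{-u/C},\qquad u\ge1.
\]

\noindent\textbf{(B4)} Take a GUE matrix of size $n$, normalised to have limiting spectrum $[-2,2]$, and fix $c,c'>0$. The following hold with probability $1-O(n^{-D})$ for every $D$. The top eigenvalue is at most $2+n^{-2/3+c}$, and the eigenvalue counting function is uniformly within $n^c$ of the one given by the semicircle law \cite{eyy}. After adding a deterministic matrix of fixed rank with nonzero eigenvalues $d_\ell\in[1+n^{-1/3+c'},2]$, the corresponding top eigenvalues are within $n^{-1/2+c}(d_\ell-1)^{1/2}$ of $d_\ell+1/d_\ell$ \cite[Theorem 2.7]{ky}.

\subsection{A coupling and the mean delays}

\begin{lemma}\label{couple}
The real and Brownian weights can be coupled, independently from line to line and of the input, so that the following hold.

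{\rm(a)} Given $k$ consecutive lines and an integer $m$, there is $\xi\ge0$, with second moment negligible uniformly in $k$ and $m$, such that the weights in any two hybrids of any path through these lines ending in $[m,m+1)$ differ by at most $\eps R(k+t)+\xi$.

{\rm(b)} There is an event $\mathcal E$, determined by the lines and with negligible complement, on which the following holds. For any $k$ consecutive lines among the first $\eps^{-2}$, any right endpoint in $[-\eps^{-2},\eps^{-2}]$, any length $t\ge0$ and any hybrid, we have $\xi\le\eps$ and
\begin{equation}\label{shape}
|L-2\sqrt{kt}|\le CR(k+t)(k^{-2/3}+\eps).
\end{equation}
\end{lemma}

\begin{proof}
Cut each line into unit cells of $M$ customers. Sakhanenko's inequality \cite{sak} couples $M$ centred IID variables with a Brownian motion of the same variance so that the maximal discrepancy of the partial sums has $p$th moment at most $C_pM$. Apply it independently in each cell. Let $\eta$ be the maximal rescaled discrepancy in a cell, plus $a$ times the largest service time there. Then $\|\eta\|_p\le C_p\eps^{1-2/p}$. Letting $p\to\infty$ slowly enough as $\eps\to0$ gives
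\[
\P(\eta>2^l\eps R^{1/2})\le 2^{-10l}p_0,\qquad l\ge0,
\]
with $p_0$ negligible. A path visits an up-right sequence of at most $k+t+1$ cells, and its weights in two hybrids differ by at most $3\sum\eta$ over these cells.

Let $c_l(n)$ be the largest number of cells with $\eta>2^l\eps R^{1/2}$ on an up-right sequence of at most $n$ cells ending in the given one. Counting ordered choices of $u$ cells,
\[
\P(c_l(4^lu)\ge u)\le\binom{4^lu+u}{u}^2(2^{-10l}p_0)^u\le(C2^{-6l}p_0)^u .
\]
Hence $\xi_l=\sup_n(c_l(n)-4^{-l}n)^+$ has $\E\xi_l^2\le C2^{-6l}p_0$. Along $n$ cells,
\[
\sum\eta\le\eps R^{1/2}\Big(n+\sum_l2^{l+1}c_l(n)\Big)\le\eps R^{1/2}\Big(5n+\sum_l2^{l+1}\xi_l\Big),
\]
which proves (a).

For (b), a union bound handles the $\xi$'s, so it suffices to prove \eqref{shape} for Brownian lines. Apply (B3) with $u=R(k+t)/\sqrt{kt}\ge R\max(1,\sqrt{t/k})$ to all endpoints on a grid of mesh $\eps^{10}$. The probabilities have a negligible sum. Moving an endpoint to the grid changes $L$ by at most the sum of the oscillations of the lines over a grid cell. Outside a negligible event this is at most $\eps(1+t)$.
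\end{proof}

Write $\Sigma_N=\sum_{k=1}^N(\E T_k-1)$. By Lemma \ref{couple}(a) and (B3), for $N$ real lines and length $N$,
\begin{equation}\label{neg}
\E(L-2N)^-\preceq N^{1/3}+\eps N .
\end{equation}

\begin{lemma}\label{means}
{\rm(a)} At a fixed point, $\E T_1\le1+C\eps R$.

{\rm(b)} For the input of Theorem \ref{thm2}, $\Sigma_N\preceq N^{1/3}+\eps N$ for all $N\geq1$.

{\rm(c)} In both cases, $\Sigma_m-\Sigma_{m+N}\preceq N^{1/3}+\eps N$ for all $m\geq0$ and $N\geq1$.
\end{lemma}

\begin{proof}
With $\Phi(t)=h_0(-t)-h_0(0)+t$ we have $\sum_{k\le N}T_k(0)=\sup_t\{\Phi(t)-t+L\}$. By Lemma \ref{couple}(a) and \eqref{flat},
\begin{equation}\label{sumT}
\sum_{k\le N}T_k(0)\le\sup_t\{\Phi(t)-\eps t\}+V,\qquad V\ge0,\quad \E V\le N(1+C\eps R).
\end{equation}

(a) The supremum in \eqref{sumT} is finite by the ergodic theorem, and the $T_k$ have the same law. So for every $A>0$,
\[
\E\min(T_1,A)\le\limsup_{N\to\infty}\E\min\Big(\frac1N\sum_{k\le N}T_k(0),A\Big)\le1+C\eps R.
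\]

(b) Up to rounding, $\Phi$ is a centred random walk with bounded variance per unit time. Kingman's bound for the mean of a maximum gives $\E\sup_t\{\Phi(t)-\zeta t\}\le C/\zeta$ for $0<\zeta\le1$. With \eqref{sumT}, this settles $N\ge\eps^{-2}$. For $R^2\le N<\eps^{-2}$, let $\zeta=N^{-1/3}$. Treating $t\le9N$ and $t>9N$ separately in \eqref{shape}, on $\mathcal E$ we get
\[
L-t\le N-\zeta|t-N|+CR(N^{1/3}+\eps N).
\]
Also $\E\sup_t\{\Phi(t)-\zeta|t-N|\}\le C/\zeta$, by applying Kingman's bound on either side of $N$. The complement of $\mathcal E$ contributes negligibly, because it is independent of $\Phi$ and $\sup_t\{L-3t/4\}$ has second moment $O(N^2)$. The case $N<R^2$ follows from $N=\lceil R^2\rceil$, since $T_k\ge0$.

(c) Take expectations in $h_{m+N}(N)-h_m(0)\ge L$ and use \eqref{neg}.
\end{proof}

\section{Stein's method for a line of Brownian queues}\label{sec3}

\subsection{The corrected test function}

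Let $f:[0,\infty)\to\mathbb R$ satisfy $|f(t)|\le1+t$ and have Lipschitz constant at most $1/\eps$. Let $\Gamma_i$ be a sum of $i$ independent $\mathrm{Exp}(1)$ variables and $\phi_i=\E f(\Gamma_i)$. Fix $r\in\{2,3\}$ and put
\[
\beta=(\phi_3-\phi_2)\mathbf 1(r=3),\qquad\alpha=\phi_2-2\beta,\qquad\gamma=\phi_1-\alpha-\beta .
\]
These constants are bounded. For a station with sojourn times $T(x)$ and output increment $Y$ over $[0,1]$, define
\[
F=\int_0^1\big(f(T(x))-\alpha-\beta T(x)\big)\dd x-\gamma Y .
\]
Since $\alpha+\beta+\gamma=\E f(Z)$,
\begin{equation}\label{steinid}
\int_0^1\E f(T(x))\dd x-\E f(Z)=\E F+\beta\int_0^1(\E T(x)-1)\dd x+\gamma(\E Y-1).
\end{equation}

Now take $j$ Brownian lines and a parameter $\delta$ with
\begin{equation}\label{range}
R^{12}\le j\le1/\eps,\qquad Rj^{-1/3}\le\delta\le R^{-2}.
\end{equation}
Let the input be a bounded deterministic function $g$ on $I=[-(1+\delta)j,-(1-\delta)j]$, equal to $-\infty$ elsewhere. Let $g_i$ be the output of line $i$, and let $F(g)$ be $F$ evaluated at $T=g_j-g_{j-1}$ and $Y=g_j(1)-g_j(0)$.

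\begin{proposition}\label{stein}
Under \eqref{range}, uniformly in $f$ and in such inputs $g,g'$,
\[
|\E F(g)|\preceq\delta^r,\qquad|\E F(g)-\E F(g')|\preceq\delta^r\|g-g'\|_\infty+\eps^3 .
\]
\end{proposition}

The proof occupies the rest of this section. The sojourn times and output increments that occur in it have moments bounded by powers of $1/\eps$. For inputs on $I$ this holds uniformly in $g$, since they are bounded by twice the largest relevant $|L|$. For Brownian inputs it follows from (B1).

\subsection{Comparison with stationary inputs}

Take Brownian motions with drifts $\theta_\pm=1\mp10\delta$, independent of the lines. Let $g^+$ be the first restricted to $(-\infty,-(1+\delta)j]$, and let $g^-$ be the second restricted to $[-(1-\delta)j,\infty)$.

Outside a negligible event, the restrictions do not change the outputs of lines $j-1$ and $j$ on $[0,1]$. Indeed, for $i\in\{j-1,j\}$ and $\theta=\theta_\pm$, the function $2\sqrt{it}-\theta t$ is maximised at $t_*=i/\theta^2$, which lies more than $15\delta j$ from $j$ on the required side. At distance $u\ge\delta j$ from $t_*$ it is smaller by at least $\delta u/10$. By \eqref{range}, the error in \eqref{shape} is $o(\delta u)$. The fluctuation of the input is at most $10^{-3}\delta(u+\delta j)$ for all $u$, except with probability $C\ee^{-\delta^3j/C}$.

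The support of $g^+$ lies to the left of $I$, and that of $g^-$ lies to its right. Exchanging the ends of two crossing paths shows that
\begin{equation}\label{cross}
g^+_i(x)-g_i(x)\ \text{ and }\ g_i(x)-g^-_i(x)\ \text{ are nondecreasing in $i$ and nonincreasing in $x$,}
\end{equation}
for $x\ge-(1-\delta)j$. In particular, $T^-\le T\le T^+$.

We next express $\E Y$ through the law of $T$. On $[0,1]$, $g_i=B_i+U_i$, where $U_i$ is continuous and nondecreasing, and $U_j$ increases only when $T=0$. Let $\tau=\eps^3$. It\^o's formula for $\tau\ee^{-T/\tau}$ gives
\begin{equation}\label{ito}
\E Y=\int_0^1\tau^{-1}\E\ee^{-T(x)/\tau}\dd x+\E\int_0^1\ee^{-T/\tau}\dd U_{j-1}+O(\tau).
\end{equation}
For an unrestricted Brownian input of drift $\theta$, (B1) and \eqref{ito} show that the middle term is $\theta-\theta/(1+\theta\tau)+O(\tau)=O(\tau)$. By \eqref{cross}, $T\ge T^-$ and $\mathrm dU_{j-1}\le\mathrm dU^-_{j-1}$, so the middle term is $O(\tau)$ for $g$ too. Therefore
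\begin{equation}\label{psi}
\E F(g)=\int_0^1\E\psi(T(x))\dd x+O(\tau),\qquad\psi(t)=f(t)-\alpha-\beta t-\gamma\tau^{-1}\ee^{-t/\tau}.
\end{equation}
Our choice of constants and the boundedness of the gamma densities give, for $c\geq0$,
\begin{equation}\label{kill}
\E\psi(\Gamma_i)=O(\tau)\quad(1\le i\le r),\qquad|\E\psi(c+\Gamma_i)|\le C_i(1+c)\quad(i\ge1).
\end{equation}
From now on $x\in[0,1]$ is fixed and $T=T(x)$.

\subsection{A queue with four customers}

Let $n=j+4$, $x_0=-(1-\delta)j$ and $s=x-x_0$. Renumber the lines $5,\dots,n$. Below them, on $[x_0,x]$, place four auxiliary independent Brownian lines $\ell=1,\dots,4$ with drifts $(1+\ell\delta)\sqrt{n/s}$. No path from $g$ uses these lines. Let $z_i$ be the output of line $i\ge5$ at $x_0$. It is nondecreasing in $i$ and independent of the increments of the lines on $[x_0,x]$.

Form the array $(\lambda^i_\ell)$ of (B2) from the $n$ lines on $[x_0,x]$. Put $u^i_\ell=\lambda^i_\ell-\lambda^{i-1}_\ell$ for $\ell<i$, which is nonnegative, and $u^i_i=\lambda^i_i$. The passage time from $(x_0,i')$ to $(x,i'')$ equals the largest sum of the $u$'s along a sequence of entries which starts at some $u^i_i$ with $i'\le i\le i''$, ends at $u^{i''}_1$, and at each step raises the upper index or lowers the lower index by one.

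To see this, first let the lines be the letter counts of a word. By Greene's theorem, $u^i_\ell$ is the number of letters $i$ in row $\ell$ of its RSK tableau. The two quantities are the lengths of the longest weakly increasing subsequences with letters in $[i',i'']$ of the word and of the reading word of the tableau. These agree, because Knuth equivalence preserves this length and survives restriction to an interval of letters \cite[Chapter 3]{fulton}. Both quantities are continuous and positively homogeneous in the lines, and they change equally when a common function is added to all lines. The identity thus extends by approximation to all continuous lines.

It follows that the output of line $i$ at $x$ is $H^i_1$, where $H^4_\ell=-\infty$ and, for $i\ge5$,
\[
H^i_i=u^i_i+z_i,\qquad H^i_\ell=u^i_\ell+\max(H^{i-1}_\ell,H^i_{\ell+1})\quad(\ell<i).
\]
Put $X_\ell=u^n_\ell$, $V_\ell=H^n_\ell-H^{n-1}_\ell$ and $G_\ell=H^{n-1}_\ell-H^{n-1}_{\ell+1}\ge0$. Then
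\begin{equation}\label{lindley}
T=V_1,\qquad V_\ell=X_\ell+(V_{\ell+1}-G_\ell)^+,\quad\ell=4,3,2,1.
\end{equation}
This is Lindley's recursion for four customers who arrive in the order $4,3,2,1$. They have service times $X_\ell$ and inter-arrival times $G_3,G_2,G_1$, and customer $4$ finds work $P=(V_5-G_4)^+$. Just after customer $1$ arrives, let $\nu\in\{1,2,3,4\}$ be the number of these customers present, and let $\omega=(P-G_1-G_2-G_3)^+$ be what remains of the initial work. Note that $\omega>0$ forces $\nu=4$.

Let $\mathcal G$ be generated by the inputs, the lines to the left of $x_0$, and the whole array except $\lambda^n_1,\dots,\lambda^n_4$. Then $P,G_1,G_2,G_3$ are $\mathcal G$-measurable, and each is a $4$-Lipschitz function of $g$ in the supremum norm.

The same construction applies to $g^+$, with the same $X_\ell$. By \eqref{cross}, $z^+_i-z_i$ is nondecreasing. The difference $\Delta^i_\ell$ of the two $H$ arrays lies between $\Delta^{i-1}_\ell$ and $\Delta^i_{\ell+1}$, so induction gives $\Delta^{i-1}_\ell\le\Delta^i_\ell\le\Delta^i_{\ell+1}$. Thus $G^+_\ell\le G_\ell$ and $P^+\ge P$. For all values of the service times, therefore,
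\begin{equation}\label{mono}
\nu\le\nu^+,\qquad\omega\le\omega^+\le T^+ .
\end{equation}

The purpose of the auxiliary lines is to make the service times nearly exponential. Let $\E^0$ and $\P^0$ refer to freezing $\mathcal G$ and replacing $X=(X_1,\dots,X_4)$ by independent $\mathrm{Exp}(1)$ variables.

\begin{lemma}\label{expand}
There are an event $\mathcal A\in\mathcal G$ with negligible complement and an integer $A=A(\kappa)$ such that the following holds on $\mathcal A$. We have $\omega^+\le R$. There are $\mathcal G$-measurable homogeneous polynomials $\Psi_p$ of degree $p$, with coefficients $O(\delta^p)$ and with $\Psi_0\ge1/2$, such that
\[
\E[\chi(X)\mid\mathcal G]=\sum_{p=0}^A\E^0[\Psi_p(X)\chi(X)]+O(\eps^{10})
\]
whenever $|\chi(X)|\le\eps^{-4}(1+|X|)^3$.
\end{lemma}

\begin{proof}
The increment of line $i$ over $[x_0,x]$ is $\sum_\ell\lambda^i_\ell-\sum_\ell\lambda^{i-1}_\ell$, which corresponds in (B2) to the $i$th diagonal entry. By Girsanov's theorem, the drifts therefore add spikes $1+\delta,\dots,1+4\delta$ to the GUE matrix normalised by $\sqrt{ns}$. They multiply the density in (B2) by a function of the first four levels.

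By \eqref{range}, $R$ lies between two fixed positive powers of $n$, and $n\delta^3\ge R^3$. So (B4) and Weyl's inequalities show that, outside a negligible event,
\[
\Big|\frac{\lambda^{n-1}_\ell}{\sqrt{ns}}-2-(5-\ell)^2\delta^2\Big|\le\frac{\delta^2}{10}\quad(\ell\le4),\qquad\frac{\lambda^n_5}{\sqrt{ns}}\le2+\frac{\delta^2}{10},
\]
and the counting function of $(\lambda^n_m/\sqrt{ns})_{m\ge5}$ is within $R$ of the semicircle one. Let $\mathcal A$ be the event that these bounds hold and $\omega^+\le R$. The last condition fails negligibly, by \eqref{mono} and (B1).

Given $\mathcal G$, put $\lambda_\ell=\lambda^{n-1}_\ell+X_\ell$ for $\ell\le4$ and $\lambda_m=\lambda^n_m$ for $m\ge5$. The density of $X$ is proportional to $\prod_{\ell\le4}\ee^{-\lambda_\ell^2/2s}\prod_{m>\ell}(\lambda_\ell-\lambda_m)$, on a product of intervals which contains $[0,R]^4$. For complex $|X_\ell|\le1/\delta$, each of $\lambda_1,\dots,\lambda_4$ stays at distance at least $n\delta^2/2$ from all the other points. The logarithmic derivative of the density in $X_\ell$ is then
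\[
-\frac{\lambda_\ell}s+\sum_{m\ne\ell}\frac1{\lambda_\ell-\lambda_m}=-2+1+O(\delta)+O\Big(\frac R{n\delta^2}\Big)=-1+O(\delta).
\]
Here we used $s/n=1+O(\delta)$, and that the semicircle average of $1/(\zeta-\cdot)$ is $1+O(\delta)$ at $\zeta=2+O(\delta^2)$.

Write the density as $\ee^{-\sum X_\ell}\Psi(X)$. It is log-concave, and hence at most $\Psi(0)\ee^{-(1-C\delta)\sum X_\ell}$ throughout its support. Normalisation gives $\Psi(0)=1+O(\delta)$. So $\Psi$ is analytic and bounded on the polydisc of radius $1/\delta$, and the complement of $[0,R]^4$ contributes negligibly. Let $\Psi_p$ be the Taylor terms of $\Psi$. Cauchy's estimates bound their coefficients, and show that the remainder on $[0,R]^4$ is at most $(C\delta R)^{A+1}\le(C/R)^{A+1}$. Take $A$ large.
\end{proof}

\subsection{Proof of Proposition \ref{stein}}

Work on $\mathcal A$, and put $q_m=\P^0(\nu>m)$ for $0\le m\le3$, so that $q_0=1$. Let $\mathcal F$ be the history of the four-customer queue up to the arrival of customer $1$. Under $\P^0$ and given $\mathcal F$, the $\nu$ remaining service times are independent $\mathrm{Exp}(1)$ variables, and $T$ is $\omega$ plus their sum. Weighting an exponential density by a power gives a multiple of a gamma density. Hence, for a monomial $\mu$ of degree $p$,
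\begin{equation}\label{gamma}
\E^0[\mu(X)\chi(T)\mid\mathcal F]=\sum_{i=0}^pc_i\,\bar\chi(\omega,\nu+i),\qquad\bar\chi(c,i):=\E\chi(c+\Gamma_i),
\end{equation}
where the $c_i$ are $\mathcal F$-measurable and $0\le c_i\le C(1+|X|)^p$.

Let $m\le3$, and suppose that $|\bar\chi(c,i)|\le C_i(1+c)^3$ for all $i$ and $\bar\chi(0,i)=O(\tau)$ for $i\le m$. Then for every $\mathcal F$-measurable $|\Theta|\le1$,
\begin{equation}\label{key}
\big|\E^0[\Psi_p(X)\,\Theta\,\chi(T)]\big|\preceq
\begin{cases}\delta^pq_{m-p}+\tau,&p\le m,\\ \delta^m,&m<p\le A.\end{cases}
\end{equation}
Indeed, on $\{\nu\le m-p\}$ we have $\omega=0$, and each $\bar\chi$ in \eqref{gamma} is $O(\tau)$. On the complement we use $\omega\le R$, and that $|X|>R$ is negligible. The second case is immediate from the size of the coefficients. If $\Theta=0$ on $\{\nu=1\}$, the hypotheses on $\chi$ are needed only for $i\ge2$.

We first use \eqref{key} to show that the four customers rarely meet:
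\begin{equation}\label{qm}
\E[\mathbf 1_{\mathcal A}\,q^+_m]\preceq\delta^m,\qquad m=0,1,2,3.
\end{equation}
Define the signed Laguerre polynomials by $\sum_m\pi_m(t)w^m=(1+w)^{-1}\ee^{tw/(1+w)}$. Then
\[
\sum_m\bar\pi_m(c,i)w^m=(1+w)^{i-1}\ee^{cw/(1+w)}.
\]
So $\bar\pi_m(0,i)=\binom{i-1}m$, which vanishes for $i\le m$. Also $\bar\pi_m(c,4)=\sum_{l\le m}\frac{c^l}{l!}\binom{3-l}{m-l}\ge1$ for $m\le3$. It follows that $\E^0\pi_m(T^+)\ge q^+_m$. On the other hand, an exponential variable of rate $\theta$ gives $\pi_m$ the mean $(1/\theta-1)^m$, so (B1) yields $\E\pi_m(T^+)=O(\delta^m)$. Apply Lemma \ref{expand} to $\pi_m(T^+)$, and bound the terms with $p\ge1$ by \eqref{key}. This gives
\[
\E[\mathbf 1_{\mathcal A}\,q^+_m]\preceq\delta^m+\sum_{p=1}^m\delta^p\,\E[\mathbf 1_{\mathcal A}\,q^+_{m-p}]+\tau .
\]
As $\tau\le\delta^3$, induction proves \eqref{qm}.

By \eqref{mono}, $q_m\le q^+_m$ for every input on $I$. Lemma \ref{expand}, \eqref{kill}, \eqref{key} with $m=r$, and \eqref{qm} now give $|\E\psi(T)|\preceq\delta^r$. With \eqref{psi}, this proves the first bound.

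For the second, let $T_t$ be the sojourn time for the input $g+t(g'-g)$, $0\le t\le1$. By \eqref{lindley},
\[
T_t=\max_{\ell\le4}\{X_1+\dots+X_\ell-y_\ell(t)\},
\]
where $y_1=0$ and the other $y_\ell$ are $\mathcal G$-measurable with Lipschitz constant $C\|g-g'\|_\infty$. The maximising $\ell$ is the earliest of the four customers in the busy period of customer $1$. Thus, for almost every $t$, the derivative $\dot T_t$ is $\mathcal F$-measurable, is at most $C\|g-g'\|_\infty$ in size, and vanishes when $\nu=1$. By Lemma \ref{expand},
\[
\E[\psi(T_1)-\psi(T_0)\mid\mathcal G]=\sum_{p=0}^A\int_0^1\E^0[\Psi_p(X)\,\dot T_t\,\psi'(T_t)]\dd t+O(\eps^{10}).
\]
Stein's identity for the exponential distribution, $\E\psi'(c+Z)=\E\psi(c+Z)-\psi(c)$, gives
\[
\E\psi'(c+\Gamma_i)=\E\psi(c+\Gamma_i)-\E\psi(c+\Gamma_{i-1}),\qquad i\ge2 .
\]
By \eqref{kill}, $\chi=\psi'$ therefore satisfies the hypotheses of \eqref{key} for $i\ge2$ with $m=r$. Using \eqref{mono} and \eqref{qm} once more, we get $|\E\psi(T_1)-\E\psi(T_0)|\preceq\delta^r\|g-g'\|_\infty+\eps^{10}$. Together with \eqref{psi}, this completes the proof. \hfill$\Box$

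\section{Approximation of the sojourn times in a block of stations}\label{sec4}

\begin{proposition}\label{block}
Let the input be as in Theorem \ref{thm1} or Theorem \ref{thm2}. For integers $m\ge0$ and $R^{13}\le K\le\eps^{-3/2}$, put
\[
e=K^{-2/3}+K^{-1}(\Sigma_{m+60K}-\Sigma_m)^+ .
\]
Then, with sums over $m+K<k\le m+2K$,
\[
d\Big(\frac1K\sum_k\LL(T_k),\LL(Z)\Big)\preceq e,\qquad\frac1K\sum_kd(\LL(T_k),\LL(Z))\preceq e+\eps^{2/3}.
\]
\end{proposition}

\begin{proof}
We use only that the input has stationary increments, is independent of the lines, and gives integrable sojourn times. So we may regard $h_m$ as the input and take $m=0$ and $h_0(0)=0$. Note that $\eps\le K^{-2/3}\le e$.

\smallskip\noindent\emph{Step 1: the input is usually flat.}
Let $\Xi_k=h_k(k)-2k$, so that $\E\Xi_k=\Sigma_k$. By \eqref{neg}, $\E(\Xi_k-\Xi_{k'})^-\preceq K^{1/3}$ for $0\le k'\le k\le60K$. Hence
\begin{equation}\label{xi}
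\E|\Xi_k|\preceq Ke,\qquad k\le60K.
\end{equation}
Define
\[
Q=\frac1K\sup_{|y|\le3K}\Big\{h_0(y)-h_0(0)-y-\frac{y^2}{60K}\Big\}\ge0 .
\]
We shall use the identity $2\sqrt{kt}=k+t-(\sqrt t-\sqrt k)^2$. Together with \eqref{shape}, it gives $KQ\le\Xi_{60K}+CRK^{1/3}$ on $\mathcal E$. Since $Q$ is independent of $\mathcal E$, we get $\E Q\preceq e$.

Let $Q_i$ be $Q$ computed with the origin moved to $-iK$, and let $Q^*=\sup_{n\geq1}n^{-1}\sum_{0\le i<n}Q_i$. Call the input \emph{good} if $Q\le R^{-10}$ and $Q^*\le1/60$, and \emph{bad} otherwise. Markov's inequality and the maximal ergodic inequality give $\P(\text{bad})\preceq e$. For a good input,
\begin{equation}\label{good}
h_0(y)-y\le KQ+\varphi(y)/20\quad(y\le3K),\qquad\varphi(y):=\min(y^2/K,|y|).
\end{equation}
This is immediate for $|y|\le3K$. For $y<-3K$, summing over $\lceil|y|/K\rceil\le4|y|/(3K)$ steps of length at most $K$ gives $h_0(y)-y\le2|y|/45$.

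\smallskip\noindent\emph{Step 2: optimal paths are straight.}
In this step and the next, condition on a good input and fix $k\in(K,2K]$. Put
\[
j_0=\lceil R^{12}\rceil,\qquad J=\lfloor\min(K/8,1/\eps)\rfloor,\qquad\delta_j=R(\sqrt Q+j^{-1/3}).
\]
Then \eqref{range} holds for $j_0\le j\le J$. By \eqref{good}, \eqref{flat} and Lemma \ref{couple}(a), the outputs of lines $k-1$ and $k$ at points of $[k-1,k]$ have second moments at most $\eps^{-C}$ in every hybrid.

Work on $\mathcal E$, in any hybrid. Let $k'\in\{k-1,k\}$ and $x\in[k-1,k]$. Consider a path which comes within $1$ of attaining the output of line $k'$ at $x$, and let $y$ be its starting point. We have
\[
(\sqrt{x-y}-\sqrt{k'})^2\ge\frac{y^2}{2(4K+|y|)}-1\ge\frac{\varphi(y)}{10}-1 .
\]
Comparing with a path from $0$, and using \eqref{shape} and \eqref{good}, we obtain
\[
\varphi(y)/20\le KQ+CR(K+|y|)K^{-2/3}.
\]
So the length of the path divided by $k'$ is $1+O(\sqrt Q+R^{1/2}K^{-1/3})$.

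Suppose next that a portion of the path, on $i$ consecutive lines, has length $t\in[i/2,2i]$. Split it into two portions, on $i_1,i_2\ge i/4$ lines, with lengths $t_1,t_2$. Near-optimality and \eqref{shape} give
\[
CRi^{1/3}\ge2\sqrt{it}-2\sqrt{i_1t_1}-2\sqrt{i_2t_2}\ge\tfrac14\sqrt{it}\,(i_1/i-t_1/t)^2 .
\]
Hence $t_1/i_1$ and $t_2/i_2$ are both $t/i+O(R^{1/2}i^{-1/3})$. Under repeated splitting, down to about $j_0$ lines, these errors sum geometrically and the ratios stay in $[1/2,2]$. This has two consequences.

First, splitting towards any given line shows that no segment of the path is longer than $Cj_0$. Second, splitting towards the top shows that for $j_0\le j\le J$ the path leaves line $k-j$ at a point of
\[
I_j=k-1+[-(1+\delta_j)j,-(1-\delta_j)j].
\]

\smallskip\noindent\emph{Step 3: replacing the stations one at a time.}
Let hybrid $j$ have Brownian weights on lines $k-j+1,\dots,k$ and real weights on the earlier lines. Let $F^{(j)}$ be the variable $F$ for its station $k$, with $[k-1,k]$ in place of $[0,1]$. For $y\in I_j$ set
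\[
g(y)=\sup_{y-Cj_0\le z\le y}\{h_{k-j-1}(z)+w_{k-j}(z,y)\},
\]
and define $g'$ in the same way with $b_{k-j}$ in place of $w_{k-j}$. Both are independent of the last $j$ lines. On $\mathcal E$, Step 2 gives $F^{(j)}=F(g)$ and $F^{(j+1)}=F(g')$, and Lemma \ref{couple} gives $\|g-g'\|_\infty\preceq\eps$. Apply Proposition \ref{stein} conditionally on $(g,g')$, using its first bound on the negligible event that the last inequality fails. We obtain
\[
|\E F^{(J)}|\preceq\delta_J^r,\qquad|\E F^{(j)}-\E F^{(j+1)}|\preceq\eps\delta_j^r+\eps^3\quad(j_0\le j<J).
\]
Since $\delta_j^r\preceq Q+j^{-r/3}$ and $\eps J\le1$, summation gives
\begin{equation}\label{tele}
|\E F^{(j_0)}|\preceq Q+J^{-r/3}+\eps\sum_{j\le J}j^{-r/3}\preceq Q+K^{-2/3}+\eps^{r/3}.
\end{equation}

\smallskip\noindent\emph{Step 4: averaging over the input.}
Let $Y_k=h_k(k)-h_k(k-1)$. For a good input, let $\hat T_k(x)$, $\hat Y_k$ and $\hat F_k$ be the values in hybrid $j_0$. For a bad input, let them be the real values. By Step 2, for a good input the relevant paths have length $O(j_0)$ on the last $j_0$ lines. Lemma \ref{couple} therefore gives
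\begin{equation}\label{hat}
|\hat T_k(x)-T_k(x)|+|\hat Y_k-Y_k|\preceq\eps,\qquad x\in[k-1,k],
\end{equation}
both in mean and outside a negligible event.

It remains to control the bad inputs. We have $T_k\ge0$, and successive departures from a station are separated by at least a service time. So for $x\in[k-1,k]$,
\[
\max(T_k(x),|Y_k|)\le\Xi_k-\Xi_{k-1}+2+O_k .
\]
Here $O_k$ is a constant multiple of the oscillations over $[k-1,k]$ of the rescaled centred service sums of lines $k-1$ and $k$. It has bounded mean and is independent of the input. The sum over $k$ telescopes, and \eqref{xi} gives
\[
\sum_k\E\big[\sup_f|\hat F_k|;\text{bad}\big]\le CK\,\P(\text{bad})+C\,\E|\Xi_{2K}|+C\,\E|\Xi_K|\preceq Ke .
\]
Combining this with \eqref{tele} and $\E Q\preceq e$,
\begin{equation}\label{final}
\frac1K\sum_k\sup_f|\E\hat F_k|\preceq e+\eps^{r/3}.
\end{equation}

Now apply \eqref{steinid} to $\hat T_k$ and $\hat Y_k$. As $\E Y_k=1$, its last term is $\preceq\eps$ in size by \eqref{hat}. If $r=2$, the middle term vanishes. If $r=3$, its average over $k$ is $\preceq e$ in size, by \eqref{hat} and because $|\Sigma_{2K}-\Sigma_K|\preceq Ke$. So \eqref{final} gives the two asserted bounds for all our test functions $f$, with $\hat T_k(x)$ at a uniform point $x$ in place of $T_k$. The case $r=3$ gives the first bound and the case $r=2$ the second.

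Taking $f$ to be $1$-Lipschitz with $f(0)=0$ and using \eqref{hat} gives the bounds for $d_{\mathrm W}$. For $d_{\mathrm K}$, take $f$ to be the indicator of a half-line smoothed over length $\eps$. Then use \eqref{hat} and the fact that $Z$ has density at most $1$.
\end{proof}

\section{Approximation of the waiting times}\label{sec5}

We have $\widetilde W_k=c\,(T_k(0)-aS_k(0))$ for a constant $c=1+O(\eps)$. Also $aS_k(0)\preceq\eps$, both in mean and outside a negligible event. It therefore suffices to prove the theorems with $T_k$ in place of $\widetilde W_k$. Put $K_1=\lfloor\eps^{-3/2}\rfloor$.

\vspace{3mm}

\noindent{\bf Proof of Theorem \ref{thm1}.} Apply Proposition \ref{block} with $m=0$ and $K=K_1$. All the $T_k$ have the same law, and Lemma \ref{means}(a) gives $e\preceq\eps$. \hfill$\Box$

\vspace{3mm}

\noindent{\bf Proof of Theorem \ref{thm2}.} We divide the stations into blocks. Starting from $b=N$, remove the block $(b-K,b]$ with $K=\min(\lfloor b/2\rfloor,K_1)$, replace $b$ by $b-K$, and repeat until $b<2\lceil R^{13}\rceil$. By Lemma \ref{means}(b), the sum of $1+\E T_k$ over the remaining stations is $\preceq1$, and so is the sum of their distances from $\LL(Z)$.

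Proposition \ref{block} applies to each block, with $m=b-2K$. Since $d$ is convex under mixtures, both \eqref{t2a} and \eqref{t2b} follow once we show that
\begin{equation}\label{total}
\sum_{\text{blocks}}Ke\preceq N^{1/3}+\eps N .
\end{equation}

The blocks with $K<K_1$ have $m\in\{0,1\}$ and geometrically decreasing sizes. Lemma \ref{means}(b) gives $Ke\preceq K^{1/3}+\eps K$ for each of them, and these bounds sum as required.

There are at most $N/K_1$ blocks with $K=K_1$, so their terms $K^{1/3}$ sum to $O(\eps N)$. Their intervals $(m,m+60K_1]$ lie in $(0,30N]$ and split into $60$ families of disjoint intervals. In one family, keep the intervals over which $\Sigma$ increases. The sum of these increases is $\Sigma_{30N}$ minus the increments of $\Sigma$ over at most $N/K_1+1$ gaps. By Lemma \ref{means}(b), Lemma \ref{means}(c) and the concavity of the cube root, this is
\[
\preceq\eps N+(N/K_1+1)^{2/3}N^{1/3}\preceq\eps N+N^{1/3}.
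\]
This proves \eqref{total}. \hfill$\Box$

\end{document}
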